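# On Time Optimal Control of the Wave Equation and the Dead Time Created by its Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal time for steering the wave equation on the unit cube to rest is compared with that of its finite difference semi-discretization. The terminal constraint is imposed exactly, and the initial state is discretized by truncating its sine series at frequencies $o(1/h)$. In every dimension and for every nonzero state, the discrete optimal times asymptotically exceed the unique continuation time by at least a fixed factor greater than one. They can therefore miss the true optimal time, even for a single eigenmode and under the geometric control condition. On an interval, with a control region adjacent to one endpoint, their limit is determined for all but countably many control bounds. It is the optimal time of a different problem, with an explicit dead time at both ends of the horizon, and it is at least $a_*\approx1.216$ times the controllability time. For this control region, and for Dirichlet boundary control on an interval, we also find the sharp threshold for the frequencies that can be steered to rest uniformly in $h$.

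**Keywords.** Time optimal control, wave equation, finite differences, uniform controllability, obstacle problem.

## 1 Introduction

We study the effect of discretization on the problem

$$
(P)\qquad\begin{cases}\min\ \tau\quad\text{subject to }\tau\ge0,\\ y_{tt}-\Delta y=\chi_\omega u\ \text{ in }(0,\tau)\times\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\ y(0)=y_1,\quad y_t(0)=y_2,\quad y(\tau)=y_t(\tau)=0,\\ \|u(t)\|_{L^2(\omega)}\le\gamma\ \text{ for a.e. }t\in(0,\tau).\end{cases}
$$

Throughout, $\Omega=(0,1)^n$, the set $\omega\subset\Omega$ is open and nonempty, $\gamma>0$, and $\mathbf y_0=(y_1,y_2)\in\mathbf Y^1=H^1_0(\Omega)\times L^2(\Omega)$. We write $\tau^*$ for the optimal time and put $L=\max_{\overline\Omega}\operatorname{dist}(\cdot,\omega)$. Thus $2L$ is the unique continuation time.

Kunisch and Wachsmuth [11, 12] treat $(P)$ by penalizing the terminal constraint. The algorithm of [12] drives the penalty parameter to zero on a given mesh, and the analysis of the discretization is left open there. This raises the question whether the optimal time $\tau_h$ of the discrete system converges to $\tau^*$.

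We answer it for finite differences, with initial states truncated at frequencies $o(1/h)$. For finite sums of eigenmodes this truncation is plain nodal interpolation. The answer is negative.

1. In every dimension, for every $\omega$, $\gamma$ and $\mathbf y_0\ne0$, we have $\liminf\tau_h\ge2c_nL$ with a constant $c_n>1$. If $\Omega\setminus\omega$ is a closed ball, then $\liminf\tau_h>\tau^*$ for every nonzero state once $\gamma$ is large. The lower bound persists, with other constants, under Crank–Nicolson time stepping with a fixed ratio $\Delta t/h$, and for linear finite elements if $n=1$.

2. For $n=1$ and $\omega=(\ell,1)$ we identify $\lim\tau_h$ for all but countably many $\gamma$. In the limit problem with horizon $T$, the control may not influence $(0,\ell)$ before an explicit time $d(T)>0$, and $(0,\ell)$ must be at rest from time $T-d(T)$ on. As $\gamma\to\infty$, its optimal time tends to $2\ell a_*$, where
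$$
a_*=\max_{b\ge1}\frac{I(b)}b\approx1.216,\qquad I(b)=\frac2\pi\int_0^{\pi/2}\operatorname{arcosh}\frac b{\sin\varphi}\,d\varphi .\tag{1.1}
$$

3. For the same $\omega$, and for Dirichlet boundary control on $(0,1)$, we find for each $T$ the threshold below which frequencies can be steered to rest at a cost independent of $h$. Above it the cost is exponential in $1/h$.

The mechanism is the following. Modes near the top of the discrete spectrum travel too slowly to be removed once they are excited. The signal sent into the uncontrolled region must therefore be exponentially small on a frequency band of length comparable to $1/h$. A signal of bounded duration with this property loses a fixed part of its support as $h\to0$. An obstacle problem for subharmonic functions measures the loss exactly.

The divergence of discrete exact controls goes back to Glowinski, Li and Lions [7]; see [6, 18] for surveys. Infante and Zuazua [10] proved uniform boundary observability for filtered solutions on the unit interval, in a time that approaches $2$ as the filter becomes stronger. This controls only a projection of the discrete state. The closest results to ours are those of Micu [15] and of Lissy and Rovenţa [14], who filter only the data and bring the whole discrete state to rest. They obtain uniformly bounded boundary controls under sufficient conditions on $T$. We determine the sharp condition, and the critical time for low frequency data turns out to be $2a_*\approx2.43$ rather than $2$. Moreover, for no $T>2$ is the minimal norm control of the first eigenmode a weak limit of discrete null controls. For parabolic time optimal problems, by contrast, discretization error estimates are available [3].

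Several tools are borrowed. Parametrizing trajectories by a boundary trace is the flatness method, see [13]. The entire functions we need are multipliers in the sense of Beurling and Malliavin [2], and constructing such functions by Hörmander's $\bar\partial$ theorem is a known device, see [5]. The obstacle problem is akin to Rakhmanov's constrained equilibrium problem [16].

Section 2 introduces the discrete problem, and Section 3 proves the lower bound in arbitrary dimension. The obstacle problem is solved in Section 4. Section 5 contains the one-dimensional controllability results, and Section 6 identifies the limit of $\tau_h$.

## 2 Preliminaries

### 2.1 The discrete problem

Let $h=1/N$, $\Omega_h=\Omega\cap h\mathbb Z^n$ and $\omega_h=\omega\cap\Omega_h$. Let $\Delta_h$ be the $(2n+1)$-point Laplacian with zero boundary values. We consider

$$
y_h''-\Delta_hy_h=\chi_{\omega_h}u_h,\qquad (y_h,y_h')(0)=\mathbf y_{0,h}.\tag{2.1}
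$$

In $L^2$ norms, grid functions are identified with piecewise constant functions. In $H^1$ norms on an interval they are identified with piecewise linear ones.

A control is a *null control at time* $T$ if $y_h(T)=y_h'(T)=0$. The number $\tau_h=\tau_h(\gamma)\in[0,\infty]$ is the infimum of all $T$ for which there is a null control with $\|u_h(t)\|_{L^2}\le\gamma$ a.e. A sequence of controls with $h\to0$ is *subexponential* if $\limsup h\log\|u_h\|_{L^2(0,T;L^2)}\le0$.

The functions $\phi_k=\prod_i\sin(k_i\pi x_i)$, $1\le k_i<N$, are orthogonal eigenvectors of $-\Delta_h$. Their eigenvalues are $\lambda_k^2$, where

$$
\lambda_k=\frac2h\Big(\sum_i\sin^2\frac{k_i\pi h}2\Big)^{1/2}.
$$

Our assumption on the data is

**(H)** $\mathbf y_0\ne0$, and $\mathbf y_{0,h}$ is the restriction to the grid of the partial sum over $|k|\le k_h$ of its sine series, where $k_h\to\infty$ and $hk_h\to0$.

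Let $Y$ and $Y_h$ be the uncontrolled solutions, defined for $t\in\mathbb R$. Under (H), the function $Y_h$, its time derivative and its difference quotients converge in $L^2$ to $Y$ and its derivatives, locally uniformly in $t$. Indeed, this holds for each mode, and the tails are uniformly small by orthogonality.

### 2.2 Transforms and subharmonic limits

For a given horizon $T$ we use the notation

$$
\hat f(\lambda)=\int f(t)e^{-i\lambda(t-T/2)}dt,\qquad z=\frac{h\lambda}2 .
$$

Let $u_h$ be a null control at time $T$, extended by zero in time and space. Extend $y_h$ by $Y_h$ for $t<0$ and by zero for $t>T$. Write $Y_h=\sum c_{\lambda'}e^{i\lambda't}$, where $\lambda'$ runs through the frequencies $\pm\lambda_k$ present in the data. For $\operatorname{Im}\lambda>0$,

$$
\hat y_h(\lambda)=\int_0^Ty_h(t)e^{-i\lambda(t-T/2)}dt+e^{i\lambda T/2}\sum\frac{c_{\lambda'}}{i(\lambda'-\lambda)}.\tag{2.2}
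$$

This formula continues $\hat y_h$ meromorphically to $\mathbb C$, with poles only at the frequencies of the data. We have

$$
(-\Delta_h-\lambda^2)\hat y_h=\hat u_h,\tag{2.3}
$$

and, for a circle enclosing the poles,

$$
Y_h(t)=-\frac1{2\pi}\oint\hat y_h(\lambda)e^{i\lambda(t-T/2)}d\lambda .\tag{2.4}
$$

Below, the constant $-\infty$ counts as subharmonic.

**Lemma 2.1.** *Let $\mathcal O\subset\mathbb C$ be a domain, $\Sigma\subset\mathcal O\cap\mathbb R$ a finite set, $\psi\in C(\mathcal O)$, and let $F_h$ be meromorphic in $\mathcal O$. Assume that*

1. *on each compact subset of $\mathcal O\setminus\Sigma$, the functions $h\log|F_h|$ are uniformly bounded above for small $h$;*
2. *$\limsup\frac h2\log|F_h(z)|\le\psi(z)$ for all nonreal $z\in\mathcal O$.*

*Then there is a subharmonic $U\le\psi$ on $\mathcal O$ such that, along a subsequence,*

$$
\limsup\ \max_K\Big(\frac h2\log|F_h|-f\Big)\le\max_K\,(U-f)\tag{2.5}
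$$

*for all compact $K\subset\mathcal O\setminus\Sigma$ and $f\in C(K)$. If $U(s)<0$ at some $s\in\Sigma$, there is $c>0$ such that, for every small $r$, eventually $|F_h|\le e^{-c/h}$ on $|z-s|=r$.*

*Proof.* Apply the compactness theorem for subharmonic functions [8, Theorem 4.1.9] in $\mathcal O\setminus\Sigma$. Either $\frac h2\log|F_h|\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{loc}$ to a subharmonic $U$ that satisfies (2.5). Then $U\le\psi$ a.e., and hence everywhere by the sub-mean value property. Since $U$ is bounded above near $\Sigma$, it extends subharmonically to $\mathcal O$. The last claim follows from (2.5) and upper semicontinuity. □

Suppose that the controls are subexponential, that the data are polynomially bounded in $1/h$, and that the numbers $h\lambda'/2$ accumulate only in $\Sigma$. By (2.2), assumption 1 then holds for $F_h(z)=\hat y_h(2z/h,x_h)$, for any grid points $x_h$. Under (H) we can take $\Sigma=\{0\}$.

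## 3 A lower bound in arbitrary dimension

Put $p(\xi)=\sum_i\sin^2\xi_i$ and

$$
\mu(z)=\min\{|\operatorname{Im}\xi|:\ \xi\in\mathbb C^n,\ p(\xi)=z^2\}.
$$

This function is lower semicontinuous because $p$ is periodic in $\operatorname{Re}\xi$, and upper semicontinuous because $p$ is an open map.

**Lemma 3.1.** *We have $\sinh\mu(z)\ge|\operatorname{Im}z|$ for all $z$. Moreover $\mu(z)>|\operatorname{Im}z|$ for all sufficiently small $z$ with $0<|\operatorname{Im}z|\le\frac32\operatorname{Re}z$.*

*Proof.* Let $z=x+iy$, $\xi=\xi'+i\eta$ and $p(\xi)=z^2$. Write $(\sin\xi_i)_i=P+iQ$, so that $P_i=\sin\xi_i'\cosh\eta_i$ and $Q_i=\cos\xi_i'\sinh\eta_i$. Then

$$
|P|^2-|Q|^2=x^2-y^2,\qquad P\cdot Q=xy .
$$

If $|Q|<|y|$, then $|P|<|x|$, which contradicts the second equation. Hence $|y|\le|Q|\le\sinh|\eta|$, and the first claim follows.

If the second claim fails, there are $z\to0$ with $0<y\le\frac32x$, and corresponding $\xi$ with $|\eta|\le y$ and $|\xi_i'|\le\pi/2$. Then $|Q|/y\to1$ and $|P|/x\to1$. Since $P\cdot Q=xy$, along a subsequence $P/x$ and $Q/y$ tend to the same unit vector $e$. So do $\xi'/x$ and $\eta/y$. Therefore

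$$
0\le|Q|^2-|\eta|^2=\sum_i\eta_i^2\Big(\frac{\eta_i^2}3-\xi_i'^2+O(x^4)\Big)=y^2\Big(\frac{y^2}3-x^2\Big)\sum_ie_i^4+o(x^2y^2).
$$

The right side is eventually negative, a contradiction. □

**Lemma 3.2.** *Let $\tilde\mu$ be continuous on $\{|z|<r_0\}$ with $\tilde\mu\ge|\operatorname{Im}z|-C|z|^3$. Assume that $\tilde\mu>|\operatorname{Im}z|$ at the nonreal points of $S=\{0<|z|<r_0,\ |\arg z|<\pi/4\}$. Then there is $c>1$ such that every subharmonic $U\le c|\operatorname{Im}z|-\tilde\mu$ on this disc satisfies $U(0)<0$.*

*Proof.* The function $U_1=U-(c-1)r_0$ is at most $|\operatorname{Im}z|-\tilde\mu$. Thus $U_1\le C|z|^3$, and $U_1\le0$ in $S$. Fix a closed disc $B\subset S$. The sub-mean value property gives $U_1\le-k_1$ on $B$. Here and below, the constants $k_i>0$ do not depend on $U$ or $c$.

Let $H$ be the harmonic measure of $\partial B$ in $S\setminus B$. Then $U_1\le-k_1H$ there. The map $z\mapsto z^2$ takes $S$ to a half disc, so Hopf's lemma gives $H\ge k_2\operatorname{Re}z^2$ near the vertex. Averaging over $|z|=r$ yields

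$$
U_1(0)\le Cr^3-\frac{k_1k_2}{2\pi}r^2=:-k_3<0
$$

for a fixed small $r$. Take $c=1+k_3/(2r_0)$. □

By Lemma 3.1, this applies to $\tilde\mu=\mu$. We denote the resulting constant by $c_n$.

**Theorem 3.3.** *Let (H) hold and let $T<2c_nL$. Then there is no subexponential sequence of null controls at time $T$. In particular, for every $\gamma>0$,*

$$
\liminf_{h\to0}\tau_h\ge2c_nL .
$$

*Proof.* Suppose that such a sequence exists. Choose $R<L$ with $T\le2c_nR$, and let $O=\{x\in\Omega:\operatorname{dist}(x,\omega)>R\}$. Fix $t\in\mathbb R$, and let $x_h$ maximize $|Y_h(t,\cdot)|$ over $O\cap\Omega_h$.

Extend all grid functions oddly and $2$-periodically in each variable. The support of the extended control still has distance at least $R$ from $x_h$. For nonreal $z$, (2.3) gives

$$
\hat y_h(\lambda,x_h)=\frac{h^2}4\sum_{j\in\mathbb Z^n}K_z(j)\,\hat u_h(\lambda,x_h-hj),\qquad K_z(j)=\frac1{\pi^n}\int_{[0,\pi]^n}\frac{e^{2ij\cdot\xi}}{p(\xi)-z^2}\,d\xi .
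$$

For $0<\mu'<\mu(z)$, shifting the contour by $i\mu'j/|j|$ shows that $|K_z(j)|\le C(z,\mu')e^{-2\mu'|j|}$. Only $|j|\ge R/h$ contribute to the sum. Hence

$$
\limsup\frac h2\log|\hat y_h(2z/h,x_h)|\le\frac T2|\operatorname{Im}z|-R\mu(z)\le R\big(c_n|\operatorname{Im}z|-\mu(z)\big).
$$

By Lemmas 2.1 and 3.2, along a subsequence $|\hat y_h(2z/h,x_h)|\le e^{-c/h}$ on $|z|=r$, with $c$ independent of the small radius $r$. Choose $r$ with $2r|t-T/2|<c$. Then (2.4) gives $Y_h(t,x_h)\to0$.

It follows that $Y=0$ on $\mathbb R\times O$. Separating time frequencies, each eigenspace component of $y_1$ and $y_2$ vanishes on $O$. These components are analytic, so $\mathbf y_0=0$, contrary to (H). □

**Corollary 3.4.** *Let $L>0$. There is a dense subspace of $\mathbf Y^1$ such that each of its nonzero elements, discretized as in (H), satisfies $\liminf\tau_h>\tau^*$ for all sufficiently large $\gamma$. If $\Omega\setminus\omega$ is a closed ball, this holds for all nonzero elements of $\mathbf Y^1$.*

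*Proof.* Fix $T\in(2L,2c_nL)$, and take the states that have a null control in $L^\infty(0,T;L^2(\omega))$. They satisfy $\tau^*\le T$ for large $\gamma$. They are dense by Holmgren's theorem and duality, since $T>2L$.

If $\Omega\setminus\omega$ is a closed ball, its radius is $L$. On the torus obtained by reflection, every geodesic of length $T$ then meets the control region. This gives exact controllability at time $T$ [1, 17], and the minimal norm controls belong to $C([0,T];L^2(\omega))$. □

The phenomenon is not tied to continuous time or to a diagonal mass matrix.

**Proposition 3.5.** *Theorem 3.3 holds, with another constant $c>1$, in each of the following cases.*

*(a) The dimension is arbitrary, and the first order form of (2.1) is integrated by the Crank–Nicolson method with step $qh$, $q>0$ fixed, and with controls constant on each step.*

*(b) $n=1$, and $y_h''$ is replaced by $(1+\frac{h^2}6\Delta_h)y_h''$, as for linear finite elements.*

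*Proof.* In case (a), define $\hat y_h$ by the Riemann sum over the time levels and $\hat u_h$ by the Riemann sum over the midpoints, and restrict to $|z|<\pi/(2q)$.

In both cases the uncontrolled solutions converge to $Y$, the poles tend to $z=0$, and (2.4) holds (at the time levels in case (a)). Equation (2.3) becomes $(-\Delta_h-(2\tilde z/h)^2)\hat y_h=\hat u_h/A(z)$, where

$$
\text{(a)}\ \ \tilde z=\frac{\tan qz}q,\ \ A=\cos qz;\qquad\qquad\text{(b)}\ \ \tilde z=\frac z{\sqrt A},\ \ A=1+\tfrac23z^2 .
$$

The proof of Theorem 3.3 therefore applies with $\tilde\mu(z)=\mu(\tilde z)$. It remains to obtain the conclusion of Lemma 3.2 on some domain containing $0$.

(a) We have $\tilde z=z+q^2z^3/3+O(z^5)$, with real coefficients. For small $z\in S$ this gives $|\operatorname{Im}z|\le|\operatorname{Im}\tilde z|\le\frac32\operatorname{Re}\tilde z$. By Lemma 3.1, the hypotheses of Lemma 3.2 hold.

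(b) The function $f(z)=\arcsin\tilde z=z+O(z^3)$ is holomorphic near $[0,\sqrt3)$. On this interval $f'>0$, and $f'\to\infty$ at the right endpoint. Choose $s_0$ with $f'(s_0)>2$. On a thin rectangle around $[0,s_0]$, the sign of $\operatorname{Im}f$ is that of $\operatorname{Im}z$, and $\tilde\mu=|\operatorname{Im}f|$.

Let $U\le c|\operatorname{Im}z|-\tilde\mu$ be subharmonic there, with $1\le c\le\frac32$. Near $s_0$ the right side is at most $-\frac12|\operatorname{Im}z|$. By the sub-mean value property, $U\le-k_1<0$ near $s_0$. In the upper half of the rectangle, the subharmonic function $U-\operatorname{Im}(cz-f)$ is thus nonpositive, and at most $-k_1/2$ on a fixed small disc. Harmonic measure and Hopf's lemma bound it by $-k_2\operatorname{Im}z$ near $0$, with $k_2>0$ independent of $U$ and $c$. The lower half is treated in the same way. Hence

$$
U\le(c-1-k_2)|\operatorname{Im}z|+C|z|^3
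$$

near $0$, and $U(0)<0$ if $c<1+k_2$. □

## 4 An obstacle problem

From now on $n=1$. Then $\mu$ coincides with $g(z)=|\operatorname{Im}\arcsin z|$. This function vanishes on $[-1,1]$ and equals $\operatorname{arcosh}|s|$ at the other real points $s$. For $a>0$ we seek the largest subharmonic minorant of

$$
\psi_a(z)=a|\operatorname{Im}z|-g(z).
$$

For $0\le\alpha\le1<\beta$, define a measure $\nu$ on $[\alpha^2,1]$ by

$$
\int f\,d\nu=\frac2\pi\int_0^{\pi/2}\frac{f(x)}{\sqrt{\beta^2-x}}\,d\varphi,\qquad x=\alpha^2\cos^2\varphi+\sin^2\varphi .
$$

Consider the equations

$$
\int d\nu=a,\qquad D:=\int_0^\infty\!\!\int\Big(\frac{\sqrt{(t^2+\alpha^2)(t^2+\beta^2)}}{t^2+x}-1\Big)d\nu(x)\,dt=0 .\tag{4.1}
$$

For $a>a_*$ we shall see that they determine $\alpha=\alpha(a)$ and $\beta$. We then put

$$
\delta(a)=a-\alpha\beta\int\frac{d\nu(x)}x .\tag{4.2}
$$

For $a\le a_*$ we put $\alpha(a)=0$. Note that $a_*\ge I(1)=4G/\pi>1.16$, where $G$ is Catalan's constant. The decimal value in (1.1) is not used in the proofs.

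**Proposition 4.1.** *The function $\psi_a$ has a largest subharmonic minorant $\Psi_a$ on $\mathbb C$. It is Lipschitz continuous and has the following properties.*

*(a) If $a<a_*$, then $\Psi_a(0)<0$.*

*(b) If $a>a_*$, then (4.1) has a unique solution, and $0<\alpha<1$. On $(a_*,\infty)$ the function $\alpha$ is continuous, and $\delta$ is positive and nonincreasing. There is a continuous function $e_a>0$ on $(-\alpha,\alpha)$ such that*

$$
\lim_{z\to s,\ z\notin\mathbb R}\frac{\Psi_a(z)}{|\operatorname{Im}z|}=e_a(s),\qquad e_a(0)=a-1-\delta(a).
$$

*(c) For every $a>0$, we have $\Psi_a(s)<0$ when $\alpha(a)<|s|<1$.*

*Proof. Step 1: choice of the parameters.* For fixed $\alpha$, the mass of $\nu$ decreases strictly from $\infty$ to $0$ as $\beta$ runs through $(1,\infty)$. So the first equation in (4.1) defines $\beta$ as a continuous function of $(a,\alpha)$. The integrand of $D$ lies between

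$$
-\frac1{1+t^2}\qquad\text{and}\qquad\Big(\frac{t^2+\beta^2}{t^2+\sin^2\varphi}\Big)^{1/2}-1 .
$$

By dominated convergence, $D=D(a,\alpha)$ is continuous. Clearly $D(a,1)>0$.

For $\alpha=0$, the first equation reads $I'(\beta)=a$. The substitution $t'=\sqrt{t^2+\beta^2}$ gives

$$
\int_0^\infty\Big(\frac{t\sqrt{t^2+\beta^2}}{t^2+x}-1\Big)dt=-\beta+\sqrt{\beta^2-x}\,\operatorname{arcosh}\frac\beta{\sqrt x}.
$$

Since $I$ is concave, it follows that

$$
D(a,0)=I(\beta)-a\beta=\max_{b\ge1}\,(I(b)-ab).
$$

This number has the sign of $a_*-a$. For $a\le a_*$ we take $\alpha=0$, so that $D\ge0$. For $a>a_*$ we take any zero $\alpha$ of $D(a,\cdot)$. One exists, and all zeros lie in $(0,1)$.

*Step 2: a candidate.* For $\operatorname{Im}z>0$, using principal roots, set

$$
R(z)=\sqrt{\alpha^2-z^2}\sqrt{\beta^2-z^2},\qquad\Phi'(z)=R(z)\int\frac{d\nu(x)}{x-z^2},\qquad\Theta'(z)=\Phi'(z)-\frac1{\sqrt{1-z^2}} .
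$$

Let $P(x)=(x-\alpha^2)(x-1)(x-\beta^2)$. Then $d\nu=\pi^{-1}|P|^{-1/2}dx$ on $(\alpha^2,1)$. The function

$$
\zeta\mapsto(\alpha^2-\zeta)^{-1/2}(1-\zeta)^{-1/2}(\beta^2-\zeta)^{-1/2}
$$

is holomorphic off $[\alpha^2,1]\cup[\beta^2,\infty)$ and vanishes at infinity. On the upper sides of these two cuts its imaginary part is $|P|^{-1/2}$ and $-|P|^{-1/2}$, respectively. Cauchy's formula at $\zeta=z^2$ therefore gives

$$
\Theta'(z)=\frac{R(z)}\pi\int_{\beta^2}^\infty\frac{dx}{(x-z^2)\sqrt{P(x)}} .\tag{4.3}
$$

Using (4.3) for $|z|<\beta$ and the definition for $|z|>1$, we see that $\Theta'$ is bounded and continuous on the closed upper half plane. Normalize $\Phi(0)=\Theta(0)=0$ and put

$$
V=\operatorname{Im}\Phi-D,\qquad\Psi=\operatorname{Im}\Theta-D=V-g .
$$

Extend $\Psi$ by $\Psi(\bar z)=\Psi(z)$. Then $\Psi$ is Lipschitz and even in $\operatorname{Re}z$.

The same two formulas give the following boundary values from above.

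- On $[0,\alpha)$, $\Theta'$ is real and positive.
- On $(\alpha,\beta)$, $\operatorname{Re}\Theta'=0$ and $\operatorname{Im}\Theta'<0$.
- On $(1,\beta)$, $\operatorname{Im}\Phi'>0$.
- On $(\beta,\infty)$, $\Phi'=\operatorname{Re}\Theta'>0$.

The upward normal derivative of $\Psi$ on $\mathbb R$ is $\operatorname{Re}\Theta'\ge0$. Hence $\Psi$ is subharmonic.

At infinity $\Phi'=a+O(|z|^{-2})$. Integration along the imaginary axis shows that $\Phi-az\to iD$. Thus $V-a\operatorname{Im}z\to0$. As $V$ is constant on $[\beta,\infty)$, it vanishes there. It increases on $[1,\beta]$, and $V=\Psi\le-D\le0$ on $[0,1]$. So $V\le0$ on $\mathbb R$. The maximum principle gives $V\le a\operatorname{Im}z$, that is, $\Psi\le\psi_a$.

*Step 3: maximality.* Let $E=\{s\in\mathbb R:|s|\ge\beta\}$, with $[-\alpha,\alpha]$ added if $a>a_*$. Then $\Psi$ is harmonic off $E$ and equals $\psi_a$ on $E$. Also $\psi_a-\Psi\to0$ at infinity. For any subharmonic $U\le\psi_a$, the maximum principle for $U-\Psi$ in $\mathbb C\setminus E$ gives $U\le\Psi$. Hence $\Psi=\Psi_a$.

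Claims (a) and (c) follow because $\Psi=-D$ on $[0,\alpha]$ and $\Psi$ decreases strictly on $(\alpha,\beta)$.

Let $a>a_*$. Then $[-\alpha,\alpha]$ is the real zero set of $\Psi_a$. So the zero of $D(a,\cdot)$ is unique, and hence continuous in $a$. The function $\Theta$ extends holomorphically across $(-\alpha,\alpha)$ and is real there. The limit in (b) therefore holds with $e_a=\Theta'$.

Finally, $\delta(a)$ is the normal derivative at $0$ of the positive harmonic function $a\operatorname{Im}z-V$. It is positive by Hopf's lemma. For $a'>a$, maximality gives $\Psi_{a'}\ge\Psi_a+(a'-a)|\operatorname{Im}z|$, whence $\delta(a')\le\delta(a)$. □

Using Proposition 4.1(a) in place of Lemma 3.2 in the proof of Theorem 3.3, we obtain the following.

**Corollary 4.2.** *For $n=1$, Theorem 3.3 holds with $c_1=a_*$.*

## 5 Sharp controllability results in one dimension

We treat two cases together. In the *interior case*, $\omega=(\ell,1)$ with $0<\ell<1$. In the *boundary case*, the right side of (2.1) is zero, the control is $y_h(t,1)=v_h(t)$, and we set $\ell=1$. This amounts to a source $v_h/h^2$ at the node $1-h$. We write

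$$
x_j=jh,\qquad\kappa=\arcsin z,\qquad T_*=2\ell a_*,\qquad d(T)=\ell\,\delta\Big(\frac T{2\ell}\Big)\quad(T>T_*).
$$

Trajectories are described by the traces $w=y_x(\cdot,0)$ and $w_h=y_h(\cdot,h)/h$. The traces of $Y$ and $Y_h$ are called $W$ and $W_h$. We extend continuous trajectories in time as in Section 2.2. On $\mathbb R\times(0,\ell)$, d'Alembert's formula gives

$$
y=\mathcal Sw,\qquad\mathcal Sw(t,x)=\frac12\int_{t-x}^{t+x}w .
$$

Hence the dead time condition

$$
y=Y\ \text{ on }(0,d(T))\times(0,\ell),\qquad y=0\ \text{ on }(T-d(T),T)\times(0,\ell)\tag{5.1}
$$

is equivalent to

$$
w=W\ \text{ for }t<\ell+d(T),\qquad w=0\ \text{ for }t>T-\ell-d(T).\tag{5.2}
$$

### 5.1 The dead time

**Theorem 5.1.** *Let (H) hold and let $T>T_*$. Consider a sequence of discrete null controls at time $T$ that converges weakly in $L^2$. In the interior case, the limit is a null control whose state satisfies (5.1). In the boundary case, the limit vanishes outside $[d(T),T-d(T)]$.*

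*Proof.* Put $a=T/(2\ell)$. Solving (2.3) explicitly gives, in the two cases,

$$
\hat w_h=h\sum_{x_j>\ell}\frac{\sin2(N-j)\kappa}{\sin2N\kappa}\,\hat u_h(\lambda,x_j),\qquad\qquad\hat w_h=\frac{\sin2\kappa}{h\sin2N\kappa}\,\hat v_h .\tag{5.3}
$$

For nonreal $z$ the first formula implies

$$
|\hat w_h|\le C\|u_h\|_{L^2}\,\frac{e^{2\ell\psi_a(z)/h}}{1-e^{-4g(z)/h}} .\tag{5.4}
$$

The second gives the same bound with $\|u_h\|_{L^2}$ replaced by $|\lambda|\,|1-z^2|^{1/2}\|v_h\|_{L^2}$.

For fixed nonreal $\lambda$, (5.3) shows that $\hat w_h(\lambda)$ converges to

$$
F(\lambda)=\int_\ell^1\frac{\sin\lambda(1-x)}{\sin\lambda}\,\hat u(\lambda,x)\,dx,\qquad\text{respectively}\qquad F(\lambda)=\frac\lambda{\sin\lambda}\,\hat v(\lambda),
$$

where $u$ and $v$ are the weak limits.

Fix $e>e_a(0)$, and choose $r<\frac12$ with $\Psi_a\le e|\operatorname{Im}z|$ on $|z|\le r$. Lemma 2.1 applies with $\psi=\ell\psi_a$, and the resulting function satisfies $U\le\ell\Psi_a$. By (2.5), along a subsequence,

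$$
\log|\hat w_h(\lambda)|\le\ell e|\operatorname{Im}\lambda|+o(1/h)\qquad\text{uniformly on }|\lambda|=2r/h .
$$

Since $g\ge c|\operatorname{Im}z|$ on $|z|\le\frac12$, (5.4) also gives $|\hat w_h|\le C|\lambda|$ for $|\operatorname{Im}\lambda|=1$ and $|\lambda|\le2r/h$.

Apply the maximum principle to $\log|\hat w_h/\lambda|-\ell e\operatorname{Im}\lambda$ in the region $\{\operatorname{Im}\lambda>1,\ |\lambda|<2r/h\}$. At a fixed point the circular arc has harmonic measure $O(h)$, so the term $o(1/h)$ disappears in the limit. Arguing likewise in the lower half plane, we obtain

$$
|F(\lambda)|\le C|\lambda|\exp(\ell e|\operatorname{Im}\lambda|)\qquad\text{for }|\operatorname{Im}\lambda|\ge1.\tag{5.5}
$$

Recall that $\ell e_a(0)=T/2-\ell-d(T)$.

In the interior case, passing to the limit in the equation for each sine coefficient shows that $u$ is a null control. The function $F$ is the transform of $w$ in the upper half plane and of $w-W$ in the lower one. The Paley–Wiener theorem and (5.5), with $e\downarrow e_a(0)$, give (5.2).

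In the boundary case, (5.5) shows that $\hat v$ has exponential type at most $1+e_a(0)=T/2-d(T)$. □

### 5.2 Construction of discrete null controls

For $0<\sigma<1$, let $X_{h,\sigma}$ be the space of data $\sum(p_k,q_k)\phi_k$, where the sum runs over $\lambda_k\le2\sigma/h$. We use the norms

$$
\|\cdot\|_{1,h}^2=\sum(\lambda_k^2p_k^2+q_k^2),\qquad\|\cdot\|_{0,h}^2=\sum(p_k^2+\lambda_k^{-2}q_k^2).
$$

The frequencies in $X_{h,\sigma}$ are separated uniformly in $h$, and $\phi_k(h)/h\le\lambda_k$. The Cauchy–Schwarz inequality and the upper Ingham inequality therefore give

$$
\|W_h\|_A\le Ch^{-1/2}\|\mathbf y_{0,h}\|_{1,h},\qquad\|W_h\|_{L^2(-R,R)}\le C_R\|\mathbf y_{0,h}\|_{1,h},\tag{5.6}
$$

where $\|\cdot\|_A$ is the sum of the moduli of the coefficients of an exponential sum. Under (H), modewise convergence and (5.6) show that $W_h\to W$ in $L^2_{loc}$.

The next lemma is the converse of Theorem 5.1. It shows that the trace can be prescribed freely between the dead times.

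**Lemma 5.2.** *Let $0<\ell_2<\ell_1$ with $\ell_2\le1$, and assume that*

$$
a=\frac T{2\ell_1}>a_*,\qquad0<\sigma<\alpha(a),\qquad0<b<\ell_1\min_{|s|\le\sigma}e_a(s).
$$

*Put $J=[T/2-b,T/2+b]$. Let $\rho,\eta\in C^\infty(\mathbb R)$ be real, with $\rho=1$ to the left of $J$, $\rho=0$ to the right of $J$, and $\operatorname{supp}\eta\subset J$. Let $\mathbf y_{0,h}\in X_{h,\sigma}$ be bounded in $\|\cdot\|_{1,h}$.*

*Then, for small $h$, there are functions $Z_h(\cdot,x_j)\in C^2(\mathbb R)$, $0\le x_j\le\ell_2$, with the following properties.*

*(a) $Z_h(\cdot,0)=0$, and $Z_h''=\Delta_hZ_h$ at the inner nodes of this range. Moreover $Z_h=Y_h$ for $t\le0$ and $Z_h=0$ for $t\ge T$.*

*(b) For each $\ell'<\ell_2$, $Z_h$ is bounded in $C([0,T];H^1(0,\ell'))$. The functions $Z_h'(\cdot,x_j)$ are uniformly bounded in $L^2(0,T)$.*

*(c) If $W_h\to W$ in $L^2_{loc}$, then $Z_h\to\mathcal S(\rho W+\eta)$ in $C([0,T];H^1(0,\ell'))$.*

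*Proof. Step 1: correction of the trace.* By Proposition 4.1(b), $\ell_1\Psi_a\ge b|\operatorname{Im}z|$ on a complex neighborhood $\mathcal N\subset\{|z|<1\}$ of $[-\sigma,\sigma]$. Choose $\vartheta\in C_c^\infty(\mathcal N)$ equal to $1$ near this segment.

Put $f_h=\rho W_h+\eta$ and $F(z)=\hat f_h(2z/h)$. The transform of $\rho e^{i\lambda't}$ is that of $\rho'e^{i\lambda't}$ divided by $i(\lambda-\lambda')$. Hence $F$ is holomorphic off $[-\sigma,\sigma]$. By (5.6), for every $M$,

$$
|F(z)|\le C_Mh^M(1+|z|)^{-M}e^{2b|\operatorname{Im}z|/h}\qquad\text{on }\operatorname{supp}(1-\vartheta).\tag{5.7}
$$

Hörmander's theorem [9, Theorem 4.4.2] states that, for subharmonic $\varphi$ on $\mathbb C$, the equation $\bar\partial G=f$ has a solution with

$$
\int|G|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\varphi}
$$

whenever the right side is finite. Take $f=F\bar\partial\vartheta$ and $\varphi=4\ell_1\Psi_a/h$. By (5.7), $fe^{-\varphi/2}=O(h^M)$ for every $M$.

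On the disc $B$ of radius $h$ about $z$, the Cauchy–Pompeiu formula gives

$$
|G(z)|\le C\big(h^{-1}\|G\|_{L^2(B)}+h\sup_B|f|\big).
$$

Since $\Psi_a$ is Lipschitz, $\varphi$ has bounded oscillation on $B$. Therefore, for every $M$,

$$
|G(z)|\le C_Mh^M(1+|z|)^2e^{2\ell_1\Psi_a(z)/h}\le C_Mh^M(1+|z|)^2e^{(T|\operatorname{Im}z|-2\ell_1g(z))/h}.\tag{5.8}
$$

The function $(1-\vartheta)F+G$ is entire. As a function of $\lambda$, it has exponential type at most $T/2$ and is integrable on $\mathbb R$. It is thus the transform of a continuous function $\varrho_h$ supported in $[0,T]$.

Set $w_h=f_h-\varrho_h$. Then $w_h=W_h$ for $t\le0$ and $w_h=0$ for $t\ge T$. With $\mathsf z=-\frac{ih}2\partial_t$,

$$
w_h=\vartheta(\mathsf z)f_h-\epsilon_h,\qquad\hat\epsilon_h(\lambda)=G(h\lambda/2)\quad(\lambda\in\mathbb R).
$$

*Step 2: sideways solution.* The function $Q_j(z)=\sin(2j\kappa)/\sin2\kappa$ is a polynomial in $z$, and

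$$
Q_0=0,\qquad Q_1=1,\qquad Q_{j+1}-2Q_j+Q_{j-1}=-4z^2Q_j,\qquad|Q_j|\le je^{2jg}.
$$

Define $Z_h(\cdot,x_j)=hQ_j(\mathsf z)w_h$.

We have $jh\le\ell_2<\ell_1$, and $e^{-g(s)}\le\min(1,1/|s|)$ for real $s$. So (5.8) shows that $Q_j(\mathsf z)\epsilon_h$ and its first two time derivatives are continuous and $O(h^M)$, uniformly in $t$ and $j$. Since $Q_j(\mathsf z)$ is a differential operator, (a) follows from the recurrence.

*Step 3: estimates.* It remains to treat $hQ_j(\mathsf z)\vartheta(\mathsf z)f_h$. Its forward difference quotient and its time derivative are obtained from $f_h$ by the Fourier multipliers

$$
\vartheta(z)\frac{\cos(2j+1)\kappa}{\cos\kappa}\qquad\text{and}\qquad i\vartheta(z)\frac{\sin2j\kappa}{\cos\kappa}.
$$

On the real support of $\vartheta$, $\cos\kappa$ is bounded below. Three integrations by parts show that the corresponding kernels are $O(h^2|t|^{-3})$ for $|t|\ge R$, with $R$ and the constants independent of $h$ and of $j\le N$. By (5.6), we may thus replace $f_h$ by its restriction to $[-R,T+R]$, with an error $O(h^{3/2})$ on $[0,T]$. This restriction is bounded in $L^2$, and it converges in $L^2$ in case (c).

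The second multiplier is bounded, which gives the second bound in (b).

Apply the first multiplier to $f\in L^2(\mathbb R)$, and substitute $\lambda=\frac2h\sin\kappa$ in the inversion integral. Bessel's inequality for the system $\cos(2j+1)\kappa$ bounds the $L^2(0,1)$ norm of the result by $C\|f\|_{L^2}$, for each $t$. This gives the first bound in (b).

If $\hat f\in C_c^\infty$, the result converges uniformly to $\frac12(f(t+x)+f(t-x))=\partial_x\mathcal Sf$. Density and the uniform bound give (c). Finally, replace $Z_h$ by its real part. □

Let $C_h(T,\sigma)\in[0,\infty]$ be the least constant such that every $\mathbf y_{0,h}\in X_{h,\sigma}$ has a null control at time $T$ with

$$
\|u_h\|_{L^\infty(0,T;L^2)}\le C_h\|\mathbf y_{0,h}\|_{1,h},\qquad\text{respectively}\qquad\|v_h\|_{L^2(0,T)}\le C_h\|\mathbf y_{0,h}\|_{0,h}.
$$

**Theorem 5.3.** *Let $T>0$ and $0<\sigma<1$. The following holds in both the interior and the boundary case.*

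*(a) If $\sigma<\alpha(T/2\ell)$, then $C_h(T,\sigma)$ stays bounded as $h\to0$.*

*(b) If $\sigma>\alpha(T/2\ell)$, then $C_h(T,\sigma)\ge e^{c/h}$ for some $c>0$ and all small $h$.*

*Proof.* (a) By continuity of $\alpha$, choose $\ell_1>\ell$ with $\sigma<\alpha(T/2\ell_1)$. We use Lemma 5.2 with small $b$ and $\eta=0$, for an arbitrary family of data of norm one.

In the interior case take $\ell<\ell_2<\min(\ell_1,1)$. Let $\zeta$ be smooth, equal to $1$ near $[0,\ell]$ and equal to $0$ near $[\ell_2,1]$. Put

$$
y_h=\zeta Z_h+(1-\zeta)\rho Y_h.\tag{5.9}
$$

This trajectory has the required initial and final states. Its control is

$$
y_h''-\Delta_hy_h=-[\Delta_h,\zeta](Z_h-\rho Y_h)+(1-\zeta)(\rho''Y_h+2\rho'Y_h').\tag{5.10}
$$

Here $[\Delta_h,\zeta]f=(\Delta_h\zeta)f+D^+\zeta\,D^+f+D^-\zeta\,D^-f$, where $D^\pm$ are the one-sided difference quotients. For small $h$ the control is supported in $\omega_h$. It is bounded in $C([0,T];L^2)$ by Lemma 5.2(b).

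In the boundary case take $\ell_2=1$. Apply the lemma to the uncontrolled solution whose time derivative is $Y_h$. Its data have $\|\cdot\|_{1,h}$ norm equal to $\|\mathbf y_{0,h}\|_{0,h}$. Then $y_h=Z_h'$ and $v_h=Z_h'(\cdot,1)$ have the required properties.

(b) Put $a=T/(2\ell)$ and fix $s\in(\alpha(a),\sigma)$. Take $\mathbf y_{0,h}=(\phi_k,0)$ with $h\lambda_k/2\to s$. If the claim fails, these data have subexponential null controls along a sequence.

Estimate (5.4) holds for any data. So Lemma 2.1 applies to $\hat w_h$ with $\Sigma=\{\pm s\}$, and it gives $U(s)\le\ell\Psi_a(s)<0$. The residue of $\hat w_h$ at $\lambda_k$ is then exponentially small. But by (2.2) its modulus is $\sin(k\pi h)/(2h)$, which tends to infinity. □

**Corollary 5.4.** *In the boundary case, let $\mathbf y_0=(\sin\pi x,0)$ be discretized by interpolation. For no $T>2$ is the null control of minimal $L^2(0,T)$ norm a weak limit of discrete null controls at time $T$.*

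*Proof.* By Theorem 5.1, applied with a horizon larger than $T$ and $T_*$, such a limit vanishes near $t=0$.

The minimal norm control $v$ lies in the closed span of the functions $e^{\pm ik\pi t}$, so it is $2$-periodic. Let $m(t)\ge1$ be the number of points of $t+2\mathbb Z$ in $(0,T)$. The moment equations say that $mv$ is a nonconstant trigonometric polynomial of degree one. Hence $v$ vanishes on no interval. □

## 6 The limit of the discrete optimal times

We return to $(P)$ with $n=1$ and $\omega=(\ell,1)$. Call $T>T_*$ *admissible for* $\gamma$ if there is a null control at time $T$ with $\|u(t)\|_{L^2(\omega)}\le\gamma$ a.e. whose state satisfies (5.1). Let $\tau^\sharp(\gamma)$ be the infimum of the admissible times. It is nonincreasing in $\gamma$.

It is also finite. Indeed, fix $T_1>T_*$ and wait for the time $d(T_1)$. Steer the resulting state to rest with the bound $\gamma$, which exact controllability makes possible in large time [11]. Then wait again. Since $d$ is nonincreasing, all large $T$ are admissible.

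**Theorem 6.1.** *Let $n=1$ and $\omega=(\ell,1)$, and let (H) hold. Then for every $\gamma>0$,*

$$
\tau^\sharp(\gamma)\le\liminf_{h\to0}\tau_h(\gamma)\le\limsup_{h\to0}\tau_h(\gamma)\le\lim_{\gamma'\uparrow\gamma}\tau^\sharp(\gamma').
$$

*In particular, $\tau_h(\gamma)\to\tau^\sharp(\gamma)$ for all but countably many $\gamma$.*

*Proof.* Let $T>\liminf\tau_h$. Corollary 4.2 gives $T>T_*$. Along a subsequence there are discrete null controls at time $T$ with the bound $\gamma$. A weak limit keeps this bound, so $T$ is admissible by Theorem 5.1. This proves the first inequality.

For the last inequality, let $T$ be admissible for some $\gamma'<\gamma$, with control $u$, state $y$ and trace $w$. Put $a=T/(2\ell)$, $t_1=\ell+d(T)$ and $t_2=T-t_1$. Then $t_2-t_1=2\ell e_a(0)>0$.

*Step 1: smoothing.* For small $\varepsilon>0$, set $T'=(1+\varepsilon)T$ and $\ell_1=(1+\varepsilon)\ell<1$. Then $T'/(2\ell_1)=a$. Let a tilde denote convolution in time with a nonnegative function in $C_c^\infty(\varepsilon t_1,\varepsilon t_2)$ of integral one.

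The function $\tilde u$ has the bound $\gamma'$. It is a null control at time $T'$ for the initial state $\tilde{\mathbf y}_0$ of $\tilde Y$, and $\tilde{\mathbf y}_0\to\mathbf y_0$ in $\mathbf Y^1$ as $\varepsilon\to0$.

By (5.2), there is an interval $J$ with center $T'/2$ and half length $b<\ell_1e_a(0)$ such that $\tilde w=\tilde W$ to its left and $\tilde w=0$ to its right. Hence $\tilde w=\rho\tilde W+\eta$, with $\rho$ and $\eta$ as in Lemma 5.2. The hypotheses of that lemma hold for the horizon $T'$ and small $\sigma$.

Choose $\ell_2$ and $\zeta$ as in (5.9), and define $r$ by

$$
\tilde y=\zeta\,\mathcal S\tilde w+(1-\zeta)\rho\tilde Y+r .
$$

Then $r\in C^\infty(\mathbb R;H^2\cap H_0^1)$, and $r=0$ for $x\le\ell$. Since $J\subset(\ell_1,T'-\ell_1)$, it also vanishes for $t\notin(0,T')$.

*Step 2: discretization.* Discretize $\tilde{\mathbf y}_0$ by the truncation in (H). Let $Z_h$ be given by Lemma 5.2 for these data.

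Let $r_h$ consist of the nodal values of $r$, except that $r_h=0$ at the first node of $\omega_h$. The omitted value is at most $h^{3/2}\|r_{xx}\|_{L^2(\ell,\ell+h)}=o(h^{3/2})$, uniformly in $t$. It follows that $r_h''-\Delta_hr_h$ is supported in $\omega_h$ and converges to $r_{tt}-r_{xx}$ in $C([0,T'];L^2)$.

The trajectory

$$
\zeta Z_h+(1-\zeta)\rho\tilde Y_h+r_h
$$

leads from $\tilde{\mathbf y}_{0,h}$ to rest at time $T'$, and its control is supported in $\omega_h$. By (5.10) and Lemma 5.2(c), this control converges to $\tilde u$ in $C([0,T'];L^2)$.

*Step 3: correction of the data.* By Theorem 5.3(a), for small $h$ the state $\mathbf y_{0,h}-\tilde{\mathbf y}_{0,h}$ has a null control at time $T$ bounded by $C\|\mathbf y_0-\tilde{\mathbf y}_0\|_{\mathbf Y^1}$. The constant does not depend on $\varepsilon$ or $h$.

If first $\varepsilon$ and then $h$ are small, the sum of the two controls has the bound $\gamma$. Hence $\limsup\tau_h\le(1+\varepsilon)T$. Letting $\varepsilon\to0$ and taking the infimum over $T$ and $\gamma'$ proves the last inequality.

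The final assertion holds because a monotone function has at most countably many jumps. □

The next result shows that the constant $a_*$ is optimal, and that the error occurs for every control bound and on horizons of every length.

**Corollary 6.2.** *Let $n=1$ and $\omega=(\ell,1)$.*

*(a) For every $\mathbf y_0\ne0$, we have $\lim_{\gamma\to\infty}\tau^\sharp(\gamma)=2\ell a_*$, whereas $\lim_{\gamma\to\infty}\tau^*(\gamma)\le2\ell$.*

*(b) For all $\gamma>0$ and $T>0$ there is $\mathbf y_0$ such that, under (H),*

$$
\tau^*=T<\tau^\sharp\le\liminf_{h\to0}\tau_h .
$$

*Proof.* (a) Let $T>T_*$. For large $\gamma$, Theorem 5.3(a) gives $\limsup\tau_h\le T$, and hence $T_*\le\tau^\sharp\le T$. The continuous system is exactly controllable in every time larger than $2\ell$.

(b) Let $p=\cos(\pi t)\sin(\pi x)$ and $u=\gamma p/\|p(t)\|_{L^2(\omega)}$ on $(0,T)\times\omega$. Let $\mathbf y_0$ be the state that $u$ steers to rest at time $T$. Testing with $p$ shows that every null control $u'$ at time $T$ satisfies

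$$
\int_0^T\!\!\int_\omega u'p=\int_0^T\!\!\int_\omega up=\gamma\int_0^T\|p(t)\|_{L^2(\omega)}dt .
$$

So $u$ is the only null control at time $T$ with the bound $\gamma$. It vanishes on no time interval, whence $\tau^*=T$.

Clearly $\tau^\sharp\ge\tau^*$. If equality held, there would be admissible times $T_1\ge T_2\ge\dots$ tending to $T$. By uniqueness, the associated controls would converge weakly to $u$. Since $d(T_i)\ge d(T_1)>0$, the state of $u$ would equal $Y$ on $(0,d(T_1))\times(0,\ell)$. But $u>0$ on $(0,\frac12)\times\omega$. D'Alembert's formula then gives $y>Y$ for small $t>0$ and $\ell-t<x<\ell$, a contradiction. □

## 7 Concluding remarks

All results concern the exact discrete terminal constraint. They do not conflict with the convergence of the penalized continuous problems in [11, 12]. They show that, for the schemes considered here, one cannot in general remove the penalty first and refine the mesh afterwards, however smooth the data are.

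The computations in [12] use piecewise linear displacements and piecewise constant velocities. That pair is not covered here, and its one-dimensional semi-discrete version is known to be uniformly controllable from the boundary [4]. Whether it creates a dead time in two dimensions remains open. So do the best constant $c_n$ and the form of the limit problem for $n\ge2$.
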